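# Elliptic optimal control with semialgebraic convex control constraints: second-order accuracy without assumptions on the active set

Claude

*Autonomous unpublished manuscript*

Every Lipschitz continuous semialgebraic function on $\mathbb R^n$ is shown to be a difference of two Lipschitz continuous convex functions. The result is applied to linear-quadratic control of $H^2$-regular elliptic systems with a fixed positive control cost and a closed convex semialgebraic control set. The gradient of the optimal control has bounded variation. On convex polyhedral domains with quasi-uniform meshes, piecewise constant and mass-lumped discretizations yield states, adjoint states and postprocessed controls of second order in $L^2$, with no hypothesis on the active set. For a polygon with $m$ edges the error is $O(\min\{h,mh^2\})$, independently of the angles. Examples for the mass-lumped scheme show that this dependence on $m$ is sharp, and that no order above one holds for general convex sets.

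*Keywords:* optimal control problem; vector-valued control constraints; semialgebraic function; difference of convex functions; finite elements; superconvergence.

## 1. Introduction

Pointwise constraints create kinks in an optimal control, and these limit the accuracy of a discretization. For vector-valued controls the kinks are determined by the geometry of a convex set $K\subset\mathbb R^l$. Optimality conditions for general $K$ were given by Wachsmuth (2006). Kunisch & Lu (2013) treated polygons. They proved local superlinear convergence of a semismooth Newton method and $W^{1,6}$ regularity of the control, but did not estimate the discretization error.

Piecewise constant controls converge with order one (Falk, 1973). For scalar bounds, Meyer & Rösch (2004) obtained order two by a postprocessing step. They assumed that the elements on which the control is not smooth have total measure $O(h)$. Hypotheses of this kind on the unknown solution have become customary; see Rösch (2006) for order $3/2$ with linear controls, Rösch & Vexler (2006) for the Stokes system with box constraints, and Behringer *et al.* (2018). The variational discretization of Hinze (2005) needs no such hypothesis, but requires exact integration of the projection of a finite element function onto $K$.

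For scalar truncations, regularity beyond first derivatives is known (Bourdaud & Meyer, 1991; Savaré, 1996; Savaré & Tomarelli, 1998). The vector-valued case is different. The projection onto a planar convex set need not be directionally differentiable (Shapiro, 1994). If $K$ is semialgebraic, that is, described by finitely many polynomial conditions, the projection is semismooth (Bolte *et al.*, 2009). Semismoothness, however, gives no bound for second derivatives, which may blow up near the singularities of the projection. We supply the missing structural property, and do so for all Lipschitz semialgebraic functions.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain, let $\tilde\Omega\subset\Omega$ be a subdomain, and let $\mathcal B$ denote extension by zero from $\tilde\Omega$. Let $\Lambda:H_0^1(\Omega,\mathbb R^l)\to H^{-1}(\Omega,\mathbb R^l)$ be a bounded, coercive, linear second-order operator. We assume that

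$$\|\Lambda^{-1}f\|_{H^2}+\|\Lambda^{-*}f\|_{H^2}\le C\|f\|_{L^2}\quad\text{for all }f\in L^2(\Omega,\mathbb R^l).\tag{1.1}$$

Let $\alpha>0$ and $y_d\in L^2(\Omega,\mathbb R^l)$, and let $K\subset\mathbb R^l$ be nonempty, closed and convex.

**PROBLEM 1.1**

$$\min\ \tfrac12\|y-y_d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|u\|^2_{L^2(\tilde\Omega)}\quad\text{subject to }\Lambda y=\mathcal Bu,\quad u(x)\in K\ \text{ a.e. in }\tilde\Omega .$$

The following seminorm is our main tool.

**DEFINITION 1.2** For $E\subset\mathbb R^n$ and $f:E\to\mathbb R$, let

$$[f]_E=\inf\{\operatorname{Lip}g+\operatorname{Lip}\tilde g:\ g,\tilde g:\mathbb R^n\to\mathbb R\text{ convex},\ f=g-\tilde g\text{ on }E\}\in[0,\infty].$$

The central result, Theorem 3.5, is the inequality

$$[f]_E\le C\operatorname{Lip}f\qquad\text{for Lipschitz semialgebraic }f .$$

Here $C$ depends only on $n$ and on the number and degrees of the polynomials describing $f$. Differences of convex functions are known to be stable under composition (Hartman, 1959) and under continuous selection from a finite family (Veselý & Zajíček, 1989). This covers functions assembled from finitely many pieces with $C^{1,1}$ extensions. The pieces of a Lipschitz semialgebraic function need not have such extensions, and to our knowledge the general statement is new.

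For Problem 1.1 it follows that the optimal control has a gradient of bounded variation whenever $K$ is semialgebraic. On convex polyhedral domains with quasi-uniform meshes resolving $\tilde\Omega$, the second-order estimates then hold for every $y_d\in L^2$. Polyhedra, ellipsoids, second-order cones, the positive semidefinite cone and their finite intersections are all included. No constraint qualification or strict complementarity is needed. The constants depend on $\alpha$.

Section 2 recalls the optimality system and treats polygons. The decomposition theorem is proved in Section 3. Section 4 contains the regularity result and the error estimates. The examples in Section 5 show that the dependence on $K$ cannot be removed.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, with a subscript $\tilde\Omega$ for the subdomain, and $|\cdot|$ for Euclidean norms and Lebesgue measure. Second differences are denoted by $\delta_v^2f(x)=f(x+v)-2f(x)+f(x-v)$. An $L$-Lipschitz function $f$ on $E$ has the $L$-Lipschitz extension

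$$x\mapsto\inf_{x_0\in E}\{f(x_0)+L|x-x_0|\},\tag{1.2}$$

which is convex if $E$ and $f$ are convex.

## 2. Optimality system

Let $P=(P_1,\dots,P_l)$ be the Euclidean projection onto $K$. It satisfies

$$|P(z)-P(z')|^2\le (P(z)-P(z'))\cdot(z-z').\tag{2.1}$$

Problem 1.1 is strongly convex. As in Kunisch & Lu (2013, Section 2), its unique solution is characterized by

$$\Lambda y_*=\mathcal Bu_*,\qquad \Lambda^*p_*=y_d-y_*,\qquad u_*=P(p_*/\alpha)\ \text{ in }\tilde\Omega .\tag{2.2}$$

Put $\mathcal D=\|y_d\|+\operatorname{dist}(0,K)$. Comparison with the constant control $P(0)$ gives $\|u_*\|_{\tilde\Omega}\le C\mathcal D$. By (1.1), the function $p_*/\alpha$ has a compactly supported extension $q\in H^2(\mathbb R^d,\mathbb R^l)$, and

$$\|y_*\|_{H^2}+\|p_*\|_{H^2}+\|q\|_{H^2(\mathbb R^d)}\le C\mathcal D,\tag{2.3}$$

with $C$ independent of $K$. We extend $u_*$ to $\mathbb R^d$ as the continuous function $P(q)$.

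Apart from $\mathcal D$, the set $K$ will enter the estimates only through

$$M_K=1+\sum_{i=1}^l[P_i]_{\mathbb R^l}\in[1,\infty].$$

**LEMMA 2.1** If $K\subset\mathbb R^2$ is a convex polygon with $m\ge3$ edges, then $M_K\le13m$.

*Proof.* The map $P$ is affine on $K$, on the half strip over each edge and on the normal sector at each vertex. The boundaries of these regions lie on at most $3m$ lines $L_j$. Let $\psi=\sum_j\operatorname{dist}(\cdot,L_j)$. Across $L_j$, the gradient of $P_i$ jumps by a normal vector of length at most $2$, while the normal derivative of $\operatorname{dist}(\cdot,L_j)$ increases by $2$. Hence $P_i+\psi$ is convex along every line that crosses the $L_j$ one at a time. By continuity it is convex. Thus $[P_i]_{\mathbb R^2}\le6m+1$. □

## 3. Semialgebraic functions as differences of convex functions

We start with calculus rules. Parts (ii) and (iii) are quantitative forms of the results of Hartman (1959) and Veselý & Zajíček (1989) mentioned above.

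**LEMMA 3.1**

(i) If the sets $E_j$ increase to $E$ and $f_j\to f$ pointwise on $E$, then $[f]_E\le\liminf_j[f_j]_{E_j}$.

(ii) If $F=(F_1,\dots,F_k)$ maps $E$ into $W$, then $[\Phi\circ F]_E\le3[\Phi]_W\sum_i[F_i]_E$, provided the seminorms on the right are finite.

(iii) Let $f$ be $1$-Lipschitz on $\mathbb R^n$. If $E_1,\dots,E_N$ cover a dense subset of an open ball $B$, then $[f]_B\le1+CN\sum_i[f]_{E_i}$.

*Proof.* (i) Normalize the convex parts at one point and apply the Arzelà–Ascoli theorem.

(ii) Write $F_i=g_i-\tilde g_i$, which extends $F$ to $\mathbb R^n$, and let $\psi=\sum_i(g_i+\tilde g_i)$. A convex $L$-Lipschitz function $\Phi$ is a supremum of affine functions with slopes of length at most $L$. Therefore $\Phi\circ F+L\psi$ is a supremum of convex functions. Apply this to both convex parts of $\Phi$.

(iii) Let $f_i=g_i-\tilde g_i$ agree with $f$ on $E_i$, and put $\psi_i=g_i+\tilde g_i$. The functions $\psi_i\pm f_i$ are convex. Hence so are

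$$\psi_{ij}=\psi_i+\psi_j+|f_i-f_j|\quad\text{and}\quad\psi=\sum_{i,j}\psi_{ij}.$$

By continuity, $f$ equals one of the $f_i$ at each point of $B$.

Fix $x\in B$ and a direction. There are indices $i,j$ and a sequence $v\to0$ in this direction with $f(x+v)=f_i(x+v)$ and $f(x-v)=f_j(x-v)$. Then $f(x)=f_i(x)=f_j(x)$, and

$$\delta_v^2f(x)=\delta_v^2f_i(x)+(f_j-f_i)(x-v)\ge\delta_v^2f_i(x)-\delta_v^2|f_i-f_j|(x).$$

Thus $\delta_v^2(f+\psi)(x)\ge0$ along the sequence. For $\epsilon>0$, the difference between $f+\psi+\epsilon|\cdot|^2$ and an affine function therefore has no interior maximum on any segment in $B$. Hence $f+\psi$ is convex on $B$. Extend it by (1.2) and write $f=(f+\psi)-\psi$. □

The next lemma treats the individual terms of the series that will represent $f$.

**LEMMA 3.2** For $\sigma>0$, let $\Phi_\sigma(z,t,b)=z(t/b)^\sigma$ and

$$W_\sigma=\{(z,t,b):\ 0<t\le b,\ \ |z|\le b,\ \ |z|(t/b)^\sigma\le t\}.$$

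Then $[\Phi_\sigma]_{W_\sigma}\le C(1+\sigma)$ with an absolute constant $C$.

*Proof.* We first consider $z\tau^\sigma$ on the set $\{0<\tau\le1,\ |z|\le\min(1,\tau^{1-\sigma})\}$.

*Case* 1: $\sigma\ge1$. The function $\tau^\sigma$ is convex and $\sigma$-Lipschitz on $[0,1]$. The product $zw=\frac14(z+w)^2-\frac14(z-w)^2$ has finite seminorm on $[-1,1]^2$. Lemma 3.1(ii) gives the bound $C(1+\sigma)$.

*Case* 2: $\sigma<1$. On the convex set $\{0<\tau\le1,\ 0\le z\le\tau^{1-\sigma}\}$, put

$$g=2\big(z^{1+\sigma/2}+\tau^{1+\sigma/2}\big),\qquad\tilde g=g-z\tau^\sigma .$$

Both gradients are bounded by an absolute constant, and $g$ is convex. In the interior,

$$\tilde g_{zz}\ge\sigma z^{\sigma/2-1},\qquad\tilde g_{\tau\tau}\ge\sigma\tau^{\sigma/2-1},\qquad\tilde g_{z\tau}=-\sigma\tau^{\sigma-1}.$$

Since $z\tau\le\tau^{2-\sigma}$ and $(2-\sigma)(1-\sigma/2)\ge2-2\sigma$, we have $\tilde g_{zz}\tilde g_{\tau\tau}\ge\tilde g_{z\tau}^2$. Hence $\tilde g$ is convex too. For $z$ of either sign, use $z\tau^\sigma=z^+\tau^\sigma-z^-\tau^\sigma$ and Lemma 3.1(ii).

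In both cases the two convex parts agree at the origin, so we may assume that they vanish there. If $g$ is convex and Lipschitz with $g(0)=0$, then $b\,g(z/b,t/b)$ is convex and $(C\operatorname{Lip}g)$-Lipschitz on the convex cone $\{b>0,\ |z|\le b,\ |t|\le b\}$. Applying this to both parts proves the lemma. □

A semialgebraic set has *complexity at most* $\kappa$ if it is a Boolean combination of sign conditions on at most $\kappa$ polynomials of degree at most $\kappa$. The complexity of a function is that of its graph. In the rest of this section, constants depend only on the dimension and on $\kappa$ unless stated otherwise, and *bounded* refers to such constants. They never depend on the coefficients of the polynomials.

We use the following standard facts (Bochnak *et al.*, 1998; Basu *et al.*, 2006).

- Sets defined from sets of bounded complexity by a first-order formula of bounded length have bounded complexity.
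- The connected components of such a set are bounded in number and in complexity.
- If such a set has empty interior, it lies in the zero set of a nonzero polynomial of bounded degree.
- A function of bounded complexity is $C^1$ on an open set of bounded complexity that differs from its domain by a null set.

We also need the decomposition theorem of Kurdyka (1992), in the version with parameters due to Kurdyka & Parusiński (2006):

**(W)** A set of bounded complexity can be partitioned into a bounded number of sets $V$ of bounded complexity, such that any $x,\tilde x\in V$ are joined in $V$ by an arc of length at most $C|x-\tilde x|$.

The following estimates are elementary instances of the Bernstein-type inequalities for algebraic functions; compare Roytwarf & Yomdin (1997).

**LEMMA 3.3**

(i) Let $w$ be a real function of one variable of complexity at most $\kappa$. For $M>0$, the set where $w'$ exists and $|w'|>M|w|$ has measure at most $C/M$.

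(ii) Let $0<\rho_1\le\rho_2$ and $\lambda>1$. Let $w$ be holomorphic in $\{\rho_1/\lambda<|\xi|<\lambda\rho_2\}$ and satisfy a nontrivial polynomial equation in $(\xi,w)$ of degree at most $\kappa$. If $|w|\le1$ at the positive real points of this annulus, then $|w|\le C(\kappa,\lambda)$ for $\rho_1\le|\xi|\le\rho_2$.

*Proof.* In both cases $\sum_jA_j(\xi)w(\xi)^j=0$, where the sum runs over a bounded set of exponents and the $A_j$ are nonzero polynomials of bounded degree. Let $\Gamma$ be a segment or circle on which $w$ is continuous, at distance at least $c\operatorname{diam}\Gamma$ from all complex zeros of the $A_j$. We claim that

$$\sup_\Gamma|w|\le C(\kappa,c)\inf_\Gamma|w|.\tag{3.1}$$

Each $|A_j|$ varies on $\Gamma$ by a factor of at most $C(\kappa,c)$. Wherever $w\ne0$, the two largest of the numbers $|A_jw^j|$ are comparable. Fix $\xi_0\in\Gamma$. Then $|w|$ is everywhere either zero or comparable to one of the numbers $|A_i(\xi_0)/A_j(\xi_0)|^{1/(j-i)}$, $i\neq j$. There are boundedly many of these and $|w|(\Gamma)$ is connected. This proves (3.1).

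(i) Up to finitely many points, the set in question is a union of boundedly many intervals on which $w$ is $C^1$ and nonzero. Any finite interval $J$ inside one of them contains a segment $\Gamma$ as above, with $|\Gamma|\ge c|J|$ and $c=c(\kappa)$. On $\Gamma$, the function $\log|w|$ changes by at least $M|\Gamma|$. By (3.1), $|J|\le C/M$.

(ii) Choose radii $r_1\in(\rho_1/\lambda,\rho_1)$ and $r_2\in(\rho_2,\lambda\rho_2)$ whose circles have distance at least $c(\kappa,\lambda)r_i$ from the zeros of the $A_j$. Both circles meet the positive axis. Apply (3.1) on them and use the maximum principle. □

Let $S$ be a square-free real polynomial on $\mathbb R^n$ of degree $\nu$, where $1\le\nu\le\kappa$. We call $x\in\mathbb R^n$ *$M$-regular for* $e\in\mathbb R^n$ if $t\mapsto S(x+te)$ has $\nu$ simple complex roots and, at each of them,

$$|\partial_jS(x+te)|\le M\,|e\cdot\nabla S(x+te)|,\qquad j=1,\dots,n.$$

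This property depends only on the line $x+\mathbb Re$. The next lemma is a weak form of the regular projection theorem of Mostowski (1985).

**LEMMA 3.4** There are a bounded $M$ and a set $\mathcal E\subset[1,2]^n$ of bounded cardinality such that almost every $x\in\mathbb R^n$ is $M$-regular for some $e\in\mathcal E$.

*Proof.* Suppose that the leading homogeneous part of $S$ does not vanish at $e$. Since $S$ is square-free, the discriminant of $t\mapsto S(x+te)$ is then a nonzero polynomial in $x$. By Fubini's theorem, almost every $x$ satisfies $S(x)\neq0$ and gives $\nu$ simple roots $t_k(e)\ne0$ for almost every $e$. Fix such an $x$.

Ordered lexicographically by real and imaginary parts, the roots are functions of $e$ of bounded complexity. Implicit differentiation gives, almost everywhere,

$$\frac{\partial_{e_j}t_k}{t_k}=-\frac{\partial_jS}{e\cdot\nabla S}(x+t_ke).$$

If this quotient exceeds $M$ in modulus, then $|\partial_{e_j}w|>\frac M2|w|$ for $w=\operatorname{Re}t_k$ or $w=\operatorname{Im}t_k$. Let $G_x$ be the set of $e\in[1,2]^n$ for which $x$ is not $M$-regular. Lemma 3.3(i), applied on lines parallel to the axes, shows that $|G_x|\le C/M$.

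Take $\mathcal E=\{1+i/N:1\le i\le N\}^n$. The set $G_x$ meets every axis-parallel line in boundedly many intervals, uniformly in $x$ and $M$. Replace Lebesgue measure by normalized counting measure on the grid, one coordinate at a time. Each replacement changes the measure of $G_x$ by at most $C/N$. The proportion of $\mathcal E$ lying in $G_x$ is thus at most $C/M+C/N$. This is less than one for suitable bounded $M$ and $N$. □

We can now prove the main result. Expansions in fractional powers about moving centres are familiar from the preparation theorem of Parusiński (1994), and coverings by discs and annuli from Binyamini & Novikov (2019). The additional observation here is that the rescaled Laurent coefficients are averages of Lipschitz semialgebraic functions of fewer variables. This permits an induction, although the coefficients themselves need not be semialgebraic.

**THEOREM 3.5** For all $n$ and $\kappa$ there is a constant $C(n,\kappa)$ with the following property. If $E\subset\mathbb R^n$ and $f:E\to\mathbb R$ is $L$-Lipschitz and semialgebraic of complexity at most $\kappa$, then

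$$[f]_E\le C(n,\kappa)\,L .$$

*Proof.* We use induction on $n$, for all $\kappa$ simultaneously. The case $n=0$ is trivial. By scaling and (1.2), we may assume that $L=1$ and $E=\mathbb R^n$. By Lemma 3.1(i), it suffices to bound $[f]_{B_R}$ on the balls $B_R=\{|x|<R\}$ independently of $R$. By Lemma 3.1(iii), it then suffices to cover almost all of $B_R$ by boundedly many sets on which the seminorm of $f$ is bounded.

*Step* 1: *the singular set.* There is a nonzero square-free real polynomial $Q$ of bounded degree with $Q(x,f(x))=0$ for all $x$. Form the product of $x_1$, the leading coefficient of $Q(x,\cdot)$ and the discriminant of $Q(x,\cdot)$. Let $S$ be its square-free part, of degree $\nu\ge1$. On $\{x\in\mathbb C^n:S(x)\ne0\}$, the roots of $Q(x,\cdot)$ are simple and locally holomorphic, and they can be continued along every path. Near each real point of this set, $f$ coincides with one of them, by continuity.

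By Lemma 3.4, we only need to cover the points that are $M$-regular for one fixed $e\in\mathcal E$. Rotate the coordinates so that $e$ points along the last axis, and write $x=(x',y)$. The regular points form a cylinder $U\times\mathbb R$. After removal of a null set, $U$ is open and of bounded complexity, and the lexicographically ordered roots $\zeta_1(x'),\dots,\zeta_\nu(x')$ of $S(x',\cdot)$ are $C^1$ on $U$. Regularity gives

$$|\nabla\zeta_k|\le C\quad\text{on }U.\tag{3.2}$$

*Step* 2: *covering by annuli.* We construct a bounded list of triples $(\theta,a,b)$ of real functions on $U$ with the following property. Whenever $x'\in U$, $|y|\le R$ and $S(x',y)\ne0$, some triple satisfies $a\le|y-\theta|\le b$ and

$$0\le a<b,\qquad\text{no }\zeta_j\text{ lies in }\{\zeta\in\mathbb C:\ a/4<|\zeta-\theta|<4b\}\tag{3.3}$$

at $x'$. Let $\zeta_k$ be a root nearest to $y$, and put

$$\rho=|y-\zeta_k|,\qquad\theta_0=\operatorname{Re}\zeta_k,\qquad r_j=|\zeta_j-\theta_0|\ \ (1\le j\le\nu),\qquad r_0=8(R+|\zeta_k|).$$

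Note that $r_0\ge8\rho$.

*Case* 1: some $r_j$ lies in $[\rho/8,8\rho]$. Take $a=0$ and $b=r_j/64$. Since $|y-\theta_0|\le\rho\le512b$, there is an integer $i$ with $|i|\le512$ such that $\theta=\theta_0+ib$ satisfies $|y-\theta|\le b$. Since $5b<\rho$, condition (3.3) holds.

*Case* 2: no $r_j$ lies in $[\rho/8,8\rho]$. Since $r_k=|\operatorname{Im}\zeta_k|\le\rho$, we have $r_k<\rho/8$, and hence $\rho/2\le|y-\theta_0|\le\rho$. Take

$$\theta=\theta_0,\qquad a=4\max\{r_j:r_j<\rho/8\},\qquad b=\tfrac14\min\{r_j:r_j>8\rho\}.$$

Then $a<\rho/2$ and $b>2\rho$, and (3.3) holds.

The list is obtained by letting the indices in these formulas take all possible values. Its members have bounded complexity. By (3.2), their gradients are bounded wherever they exist, independently of $R$.

For each triple, consider the set of $x'\in U$ where (3.3) holds. Up to a null set, it is the union of two open sets of bounded complexity on which $\theta,a,b$ are $C^1$, with $a>0$ on one and $a=0$ on the other. Let $U'$ be either of them, and partition $U'$ into sets $V$ according to (W). The sets

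$$E^\pm=\{(x',\theta(x')\pm t):\ x'\in V,\ t>0,\ a(x')\le t\le b(x')\}$$

are bounded in number and cover almost all of $(U\times\mathbb R)\cap B_R$. By reflection, it remains to bound $[f]_{E^+}$.

A $C^1$ function on $U'$ with bounded gradient is $C$-Lipschitz on $V$, by (W). The induction hypothesis therefore gives

$$[w]_V\le C\quad\text{for every }w\in C^1(U')\text{ with bounded complexity and bounded gradient.}\tag{3.4}$$

This applies to $\theta$, $a$ and $b$. Consequently $a$, $b$ and $t=y-\theta(x')$ have bounded seminorms on $E^+$.

*Step* 3: *the Laurent coefficients.* Let $x'\in U'$ and $a/4<r<4b$. Starting from $f(x',\theta+r)$ at $\varphi=0$, continue this root of $Q(x',\theta+re^{\mathrm i\varphi},\cdot)$ to all $\varphi\in\mathbb R$. This is possible by (3.3). Call the result $g(x',r,\varphi)$. Locally in all variables,

$$g(x',r,\varphi)=F\big(x',\theta(x')+re^{\mathrm i\varphi}\big)$$

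with a holomorphic root $F$ of $Q$. One turn permutes the roots, so $g$ has period $2\pi\mu$ in $\varphi$, where $\mu=(\deg Q)!$. For fixed $x'$, it is thus a single-valued holomorphic function of $\xi=r^{1/\mu}e^{\mathrm i\varphi/\mu}$.

The same is true of the derivatives $\partial_jF=-\partial_{x_j}Q/\partial_wQ$, evaluated along the continuation. Here $w$ is the last variable of $Q$. These derivatives are rational expressions of bounded degree in $\xi$ and $g$, so they are algebraic functions of $\xi$ of bounded degree. For $\xi>0$ they are partial derivatives of $f$ and have modulus at most one. Lemma 3.3(ii), with $\lambda=2^{1/\mu}$, yields

$$|\nabla F|\le C\qquad\text{for }a/2\le r\le2b,\ r>0,\ \varphi\in\mathbb R.\tag{3.5}$$

If $a=0$, the inner radius in that lemma is taken arbitrarily small.

The Laurent expansion in $\xi$ gives, on $E^+$,

$$f(x',\theta+t)=\sum_{s\in\mathbb Z/\mu}c_s(x')t^s,\qquad c_s(x')r^s=\frac1{2\pi\mu}\int_0^{2\pi\mu}g(x',r,\varphi)e^{-\mathrm is\varphi}\,d\varphi .\tag{3.6}$$

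The coefficients are real, since $g$ is real for $\xi>0$. By (3.5), $|\partial_\varphi g|\le Cr$. Integration by parts shows that

$$|c_s|r^s\le C_0r\qquad\text{for }s\ne0,\ a/2\le r\le2b,\ r>0.\tag{3.7}$$

If $a=0$, it follows that $c_s=0$ for $s<0$, and these terms are omitted below. Define

$$z_s=c_s\,(2b)^s\quad(s\ge0),\qquad z_s=c_s\,(a/2)^s\quad(s<0).$$

We claim that

$$[z_s]_V\le C\quad\text{uniformly in }s.\tag{3.8}$$

Let $r(x')$ denote $2b(x')$ or $a(x')/2$. For fixed $\varphi$, put $G_\varphi(x')=g(x',r(x'),\varphi)$. This function is $C^1$ on $U'$, and its gradient is bounded by (3.5) and the chain rule. Since the roots are simple, its graph is open and closed in

$$\{(x',w)\in U'\times\mathbb C:\ Q(x',\theta(x')+r(x')e^{\mathrm i\varphi},w)=0\}.$$

The complexity of this set is bounded independently of $\varphi$, because $\cos\varphi$ and $\sin\varphi$ enter only as coefficients. The graph is a union of its connected components, so it also has bounded complexity. By (3.4), the real and imaginary parts of $G_\varphi$ have bounded seminorms on $V$, uniformly in $\varphi$. Approximating the integral in (3.6) by Riemann sums and using Lemma 3.1(i) proves (3.8).

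*Step* 4: *summation.* Put $C_1=2C_0$. For $s>0$,

$$c_st^s=C_12^{-s}\,\Phi_s(z_s/C_1,t,b).$$

The argument belongs to $W_s$ on $E^+$. Indeed, (3.7) with $r=2b$ gives $|z_s|\le C_1b$, which suffices if $s\ge1$. If $s<1$, then (3.7) with $r=t$ also gives $|z_s|(t/b)^s=2^s|c_s|t^s\le C_1t$.

For $s<0$,

$$c_st^s=C_12^{-|s|}\,\Phi_{|s|}(z_s/C_1,a,t).$$

Here $|z_s|/C_1\le a\le t$ by (3.7), so the argument belongs to $W_{|s|}$.

Lemma 3.1(ii), Lemma 3.2, (3.4) and (3.8) now give

$$[c_st^s]_{E^+}\le C(1+|s|)2^{-|s|}.$$

For $s=0$ this is (3.8). The bounds are summable over $s\in\mathbb Z/\mu$. By (3.6) and Lemma 3.1(i), $[f]_{E^+}\le C$. □

**COROLLARY 3.6** If the nonempty closed convex set $K\subset\mathbb R^l$ is semialgebraic of complexity at most $\kappa$, then $M_K\le C(l,\kappa)$.

*Proof.* The relation $w=P(z)$ means that $w\in K$ and $(z-w)\cdot(v-w)\le0$ for all $v\in K$. Hence each $P_i$ has bounded complexity. It is $1$-Lipschitz by (2.1). □

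**REMARK 3.7** The convex parts in Theorem 3.5 are not claimed to be semialgebraic, and the proof does not give a useful explicit value of $C(n,\kappa)$.

## 4. Regularity and finite element approximation

In this section constants are independent of $K$, $y_d$ and $h$. The first lemma is a weighted form of the convexity argument behind the regularity of truncations; compare Savaré (1996).

**LEMMA 4.1** Let $g:\mathbb R^l\to\mathbb R$ be convex and $L$-Lipschitz. Then the Hessian $D^2(g\circ q)$ is a finite measure. For every continuous $\omega\in H^1(\mathbb R^d)$ with $\omega\ge0$, and every $v\in\mathbb R^d\setminus\{0\}$,

$$\int\omega\,d|D^2(g\circ q)|+|v|^{-2}\int\omega\,|\delta_v^2(g\circ q)|\,dx\le CL\,\|q\|_{H^2}\|\omega\|_{H^1}.$$

*Proof.* Suppose first that $g$ is smooth with bounded Hessian. Since $H^1\subset L^4$, the gradient of $g\circ q$ belongs to $H^1$, and it has compact support. For a unit vector $e$, convexity gives $\partial_e^2(g\circ q)\ge-L|D^2q|$. Hence

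$$|\partial_e^2(g\circ q)|\le\partial_e^2(g\circ q)+2L|D^2q|.$$

Multiplying by $\omega$ and integrating by parts, we obtain

$$\int\omega\,|\partial_e^2(g\circ q)|\le L\int\big(|\nabla\omega||\nabla q|+2\omega|D^2q|\big).$$

Polarization bounds the mixed derivatives. The bound for differences follows by translating $\omega$ in

$$|\delta_v^2(g\circ q)(x)|\le|v|^2\int_{-1}^1(1-|s|)\,|D^2(g\circ q)(x+sv)|\,ds.$$

For general $g$, mollify. This preserves convexity and the Lipschitz bound, and the mollifications converge uniformly. Taking $\omega=1$ near the support of $q$ bounds the total masses of the Hessians. The assertion follows by lower semicontinuity. □

**THEOREM 4.2** Suppose that $M_K<\infty$, which holds in particular if $K$ is semialgebraic. Then $\nabla u_*$ has bounded variation, and

$$|D^2u_*|(\mathbb R^d)\le CM_K\mathcal D,\qquad\|\delta_v^2u_*\|_{L^2(\mathbb R^d)}\le CM_K^{1/2}\mathcal D\,|v|^{3/2}.$$

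In particular, $u_*\in H^s(\tilde\Omega,\mathbb R^l)$ for all $s<3/2$.

*Proof.* Apply Lemma 4.1 to the convex parts of the $P_i$ and use (2.3). For the first estimate take a fixed cut-off function $\omega$. For the second take

$$\omega=|q(\cdot+v)-q|+|q(\cdot-v)-q|.$$

Then $|\delta_v^2u_*|\le\omega$ and $\|\omega\|_{H^1}\le C|v|\|q\|_{H^2}$. The second estimate means that $u_*-P(0)$ lies in the Besov space $B^{3/2}_{2,\infty}(\mathbb R^d)$, which embeds in $H^s$ for $s<3/2$. □

From now on $\Omega$ is a convex polygon or polyhedron. Consider a shape-regular, quasi-uniform family of simplicial meshes with maximal diameter $h\le1$. We assume that the closure of $\tilde\Omega$ is a union of elements, and denote the set of these elements by $\mathcal T_h$. Let $V_h\subset H_0^1(\Omega,\mathbb R^l)$ be the space of continuous piecewise linear functions, and let $I_h$ be nodal interpolation.

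On each $T\in\mathcal T_h$, choose a quadrature rule with nodes in $T$ and positive weights that is exact for affine functions. Let $(\cdot,\cdot)_h$ be the resulting approximation of $(\cdot,\cdot)_{\tilde\Omega}$, and put $\|w\|_h^2=(w,w)_h$. A discrete control $u_h$ assigns a point of $K$ to each quadrature node. The discrete problem is

$$\min\ \tfrac12\|y_h-y_d\|^2+\tfrac\alpha2\|u_h\|_h^2,\qquad y_h\in V_h,\quad\langle\Lambda y_h,v\rangle=(u_h,v)_h\ \text{ for all }v\in V_h.\tag{4.1}$$

The barycentre rule gives exactly the usual discretization by piecewise constant controls. The vertex rule gives piecewise linear controls with mass lumping; see Rösch & Wachsmuth (2017) for schemes of this type.

The unique solution of (4.1) and its adjoint state $p_h\in V_h$ satisfy

$$\langle\Lambda v,p_h\rangle=(y_d-y_h,v)\ \text{ for all }v\in V_h,\qquad u_h=P(p_h/\alpha)\ \text{ at the nodes}.\tag{4.2}$$

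Following Meyer & Rösch (2004), the postprocessed control is $\hat u_h=P(p_h/\alpha)$ on $\tilde\Omega$. We put

$$\varepsilon_h=\min\{h,\ M_Kh^2\},$$

so that $h^2\le\varepsilon_h\le h$. The following lemma takes the place of the hypothesis on the active set.

**LEMMA 4.3** For all $v\in V_h$,

$$|(u_*,v)_h-(u_*,v)_{\tilde\Omega}|\le C\varepsilon_h\mathcal D\|v\|_{H^1}.$$

Moreover, $\|u_*-I_hu_*\|_{\tilde\Omega}\le C(h\varepsilon_h)^{1/2}\mathcal D$.

*Proof.* Let $\beta_T$ be the distance in $L^\infty(T)$ from $u_*$ to the affine functions, and let $o_T$ be the oscillation of $q$ on $T$. Since $P$ is $1$-Lipschitz, the scaled Poincaré and Sobolev inequalities give

$$\beta_T\le o_T\le Ch^{1-d}\int_T|\nabla q|+Ch^{2-d/2}|q|_{H^2(T)},\qquad\sum_T|T|\,o_T^2\le Ch^2\mathcal D^2.\tag{4.3}$$

*Step* 1: we show that, for nonnegative $\omega\in H^1(\mathbb R^d)$,

$$\sum_T\beta_T\int_T\omega\le C\varepsilon_h\mathcal D\|\omega\|_{H^1}.\tag{4.4}$$

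With $h$ in place of $\varepsilon_h$, this follows from (4.3). It remains to prove it with $M_Kh^2$ when $M_K<\infty$.

Let $B_T$ be the ball of radius $2h$ about the barycentre $x_T$ of $T$. Choose an affine map $q_T$ with

$$\|q-q_T\|_{L^\infty(B_T)}\le Ch^{2-d/2}|q|_{H^2(B_T)}.$$

Let $g$ be convex and $L$-Lipschitz. By Poincaré's inequality there is an affine function $\ell$ with

$$\|g\circ q-\ell\|_{L^1(B_T)}\le Ch^2|D^2(g\circ q)|(B_T).$$

The function $g\circ q_T-\ell$ is convex. Its maximum modulus on the concentric ball of radius $h$ is therefore at most $C$ times its mean modulus on $B_T$ (Evans & Gariepy, 1992, Section 6.3). It follows that

$$\|g\circ q-\ell\|_{L^\infty(T)}\le CLh^{2-d/2}|q|_{H^2(B_T)}+Ch^{2-d}|D^2(g\circ q)|(B_T).$$

Multiply by $\int_T\omega$ and sum over $T$. The balls have bounded overlap, so the first term contributes at most $CLh^2\mathcal D\|\omega\|_{L^2}$.

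For the second term, let $\bar\omega(x)$ be the mean of $\omega$ on the ball of radius $3h$ about $x$. Then $\bar\omega$ is continuous, $\|\bar\omega\|_{H^1}\le\|\omega\|_{H^1}$, and $h^{-d}\int_T\omega\le C\bar\omega$ on $B_T$. By Lemma 4.1, this term contributes at most $CLh^2\mathcal D\|\omega\|_{H^1}$. Summing over the convex parts of the $P_i$ proves (4.4).

*Step* 2: let $\mathcal R_T$ be the quadrature error on $T$. It vanishes on affine functions, and $|\mathcal R_T(w)|\le2|T|\|w\|_{L^\infty(T)}$. With $v_T=v(x_T)$, which is the mean of $v$ on $T$, we have

$$\mathcal R_T(u_*\cdot v)=\mathcal R_T(u_*\cdot v_T)+\mathcal R_T\big((u_*-u_*(x_T))\cdot(v-v_T)\big).$$

Thus

$$|\mathcal R_T(u_*\cdot v)|\le2\beta_T\int_T|v|+2h\,o_T\int_T|\nabla v|.$$

The first assertion follows from (4.3) and from (4.4) with $\omega=|v|$, extended by zero.

Finally, $|u_*-I_hu_*|\le2\beta_T$ on $T$. By (4.3), and (4.4) with $\omega=|\nabla q|$,

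$$\sum_T|T|\beta_T^2\le Ch\sum_T\beta_T\int_T|\nabla q|+Ch^2\mathcal D\Big(\sum_T|T|o_T^2\Big)^{1/2}\le C(h\varepsilon_h+h^3)\mathcal D^2.$$

This proves the second assertion. □

**THEOREM 4.4** Assume (1.1) and the above conditions on the domain, meshes and quadrature. For every nonempty closed convex $K\subset\mathbb R^l$ and every $y_d\in L^2(\Omega,\mathbb R^l)$,

$$\|y_*-y_h\|+\|p_*-p_h\|+\|u_*-u_h\|_h+\|u_*-\hat u_h\|_{\tilde\Omega}\le C\varepsilon_h\mathcal D.\tag{4.5}$$

For the vertex rule, with $u_h$ regarded as a piecewise linear function,

$$\|u_*-u_h\|_{\tilde\Omega}\le C(h\varepsilon_h)^{1/2}\mathcal D.\tag{4.6}$$

The constant depends only on $\Omega$, $\Lambda$, $l$, $\alpha$ and the mesh regularity. In particular:

(i) if $K$ is semialgebraic of complexity at most $\kappa$, then $\varepsilon_h\le C(l,\kappa)h^2$, and the orders in (4.5) and (4.6) are $2$ and $3/2$;

(ii) if $K$ is a polygon with $m$ edges, then $\varepsilon_h\le13\min\{h,mh^2\}$.

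*Proof.* By (1.1), the Ritz projections for $\Lambda$ and $\Lambda^*$ have $L^2$ error at most $Ch^2\|z\|_{H^2}$ for $z\in H^2\cap H_0^1$. Inserting $I_hz$ and using local maximum norm estimates, we also have

$$\|z-v\|_h\le C\big(\|z-v\|+h^2\|z\|_{H^2}\big)\quad\text{for all }v\in V_h.\tag{4.7}$$

Define $\tilde y,\tilde p\in V_h$ by

$$\langle\Lambda\tilde y,v\rangle=(u_*,v)_h,\qquad\langle\Lambda v,\tilde p\rangle=(y_d-\tilde y,v)\qquad\text{for all }v\in V_h.$$

By Lemma 4.3 and coercivity, $\tilde y$ differs from the Ritz projection of $y_*$ by at most $C\varepsilon_h\mathcal D$ in $H^1$. Likewise, $\tilde p$ differs from the adjoint Ritz projection of $p_*$ by at most $C\|\tilde y-y_*\|$. With (2.3) and (4.7), this gives

$$\|\tilde y-y_*\|+\|\tilde p-p_*\|+\|\tilde p-p_*\|_h\le C\varepsilon_h\mathcal D.\tag{4.8}$$

The discrete equations imply

$$(u_h-u_*,p_h-\tilde p)_h=\langle\Lambda(y_h-\tilde y),p_h-\tilde p\rangle=-\|y_h-\tilde y\|^2.$$

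Applying (2.1) at each node yields $\alpha\|u_h-u_*\|_h^2\le(u_h-u_*,p_h-p_*)_h$. Therefore

$$\alpha\|u_h-u_*\|_h^2+\|y_h-\tilde y\|^2\le\|u_h-u_*\|_h\,\|\tilde p-p_*\|_h .$$

Now (4.5) follows from (4.8) and the bounds $\|p_h-\tilde p\|\le C\|y_h-\tilde y\|$ and $|\hat u_h-u_*|\le|p_h-p_*|/\alpha$.

For the vertex rule, $\|u_h-I_hu_*\|_{\tilde\Omega}\le\|u_h-u_*\|_h$. Since $\varepsilon_h\le(h\varepsilon_h)^{1/2}$, Lemma 4.3 gives (4.6). Assertions (i) and (ii) follow from Corollary 3.6 and Lemma 2.1. □

## 5. Examples

We take $\Omega=\tilde\Omega=(0,1)^2$, $l=2$, $\alpha=1$ and $\Lambda=-\Delta$, acting componentwise. The mesh consists of squares of side $h=1/N$, each cut along a diagonal, with $N$ divisible by $4$. Using the side length as mesh parameter affects only the constants. The quadrature is the vertex rule.

We first construct sets whose projections have prescribed kinks along a line.

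**LEMMA 5.1** Let $1/4=s_0<s_1<\dots\le3/4$ be a sequence that is either infinite or ends with $s_{2J}$, $J\ge2$. There is a compact convex set $K\subset[0,1]\times[-1,0]$ such that the function $\sigma(s)=P_1(s,1)$ is affine with slope in $[4/5,1]$ on each $[s_{2j},s_{2j+1}]$, and constant on each complementary interval. In the finite case, $K$ is a polygon with $J+1$ edges.

*Proof.* Put $A(s)=(s,1)$ and $v_0=(s_0,0)$. Given $v_j$, let $n_j=(\sin\vartheta_j,\cos\vartheta_j)$ be the direction of $A(s_{2j})-v_j$. Define

$$v(s)=v_j+(s-s_{2j})\cos\vartheta_j\,(\cos\vartheta_j,-\sin\vartheta_j)\quad\text{on }[s_{2j},s_{2j+1}],\qquad v_{j+1}=v(s_{2j+1}).$$

On this interval, $A(s)-v(s)$ is a positive multiple of $n_j$. On $[s_{2j+1},s_{2j+2}]$, the direction of $A(s)-v_{j+1}$ turns monotonically from $n_j$ to $n_{j+1}$.

By induction, $0=\vartheta_0<\vartheta_1<\cdots$, and each $v_j$ has first coordinate at least $1/4$ and second coordinate at most $0$. Hence $\tan\vartheta_j\le1/2$. The chain through the $v_j$ is thus the graph of a concave nonincreasing function, and its length is at most $1/2$.

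Let $K$ be the closed convex hull of the chain. The vectors just described are outer normals of $K$. So $P(A(s))$ equals $v(s)$ on intervals of the first kind and $v_{j+1}$ on those of the second. The vectors $(-1,0)$ and $(1,0)$ are outer normals at the two ends of the chain, so $P(A(s))$ is constant on the two remaining half lines. The nonzero slopes of $\sigma$ are $\cos^2\vartheta_j\ge4/5$. □

**THEOREM 5.2** In the setting of this section, the following statements hold.

(i) There are constants $c,C,m_0>0$ such that, for all $m,N\ge m_0$, some polygon with at most $m$ edges and some $y_d$ with $\mathcal D\le C$ give

$$\|y_*-y_h\|\ge c\min\{h,mh^2\},\qquad\|u_*-u_h\|\ge c\min\{h,m^{1/2}h^{3/2}\}.$$

(ii) Let $\gamma$ be any positive function with $\gamma(h)\to0$ as $h\to0$. There are a fixed compact convex set $K\subset\mathbb R^2$ and a fixed $y_d\in H^2(\Omega,\mathbb R^2)$ such that $\|y_*-y_h\|\ge h\gamma(h)$ along a sequence $h\to0$.

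*Proof.* Fix $p_*\in C_c^\infty(\Omega,\mathbb R^2)$ with $p_*(x)=(x_1,1)$ on $[1/8,7/8]^2$. For a set $K$ from Lemma 5.1, put

$$u_*=P(p_*),\qquad y_*=\Lambda^{-1}u_*,\qquad y_d=y_*-\Delta p_*.$$

Then (2.2) holds, $y_d\in H^2$, and $\mathcal D\le C$ independently of $K$.

*Step* 1: *reduction to a quadrature error.* Fix $\chi\in C_c^\infty((1/8,7/8)^2)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]^2$. Let $z=(\chi,0)$, let $z_h$ be its Ritz projection, and put $\eta=\|y_*-y_h\|+h^2$.

The adjoint equations give $\|p_*-p_h\|\le C\eta$. By (4.2) and (4.7), $\|u_*-u_h\|_h\le C\eta$. Moreover,

$$(u_h,z_h)_h=(y_h,-\Delta z),\qquad(u_*,z)=(y_*,-\Delta z),\qquad\|z-z_h\|_h\le Ch^2.$$

Since $u_h$ is uniformly bounded, it follows that $|(u_*,z)-(u_*,z)_h|\le C\eta$.

Now $u_*\cdot z=\sigma(x_1)\chi$. The function $(I_h\sigma)\chi$ has the same nodal values, and its second derivatives on each triangle are uniformly bounded. Consequently,

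$$\int_\Omega(\sigma-I_h\sigma)\chi\,dx\le C\big(\|y_*-y_h\|+h^2\big).\tag{5.1}$$

On the present mesh, $I_h\sigma$ is the one-dimensional interpolant in $x_1$.

Suppose that $\sigma$ has constant slope at least $4/5$ on the first half of a mesh interval and is constant on the second half. On that interval, $\sigma-I_h\sigma$ is a nonnegative hat function of area at least $h^2/10$. If the interval lies in $[1/4,3/4]$, it contributes at least $h^2/20$ to the integral in (5.1).

*Step* 2: *proof of* (i). Take $J=\min\{m-1,N/2\}$ and $s_j=1/4+jh/2$ for $0\le j\le2J$. There are $J$ mesh intervals of the kind just described, and $\sigma=I_h\sigma$ elsewhere. Thus $\|y_*-y_h\|\ge cJh^2-h^2$, which proves the first bound if $m_0$ is large enough.

The rectangle $[1/4,1/4+Jh]\times[1/4,3/4]$ contains $JN$ triangles. On each of them, the slope of $\sigma$ jumps by at least $4/5$ across the vertical midline of the square. By scaling, the squared $L^2$ distance of $\sigma$ from the affine functions on such a triangle is at least $ch^4$. Hence $\|u_*-u_h\|^2\ge cJh^3$.

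*Step* 3: *proof of* (ii). Starting at $1/4$, place consecutive intervals $X_i$ of lengths $\ell_i=2^{-10i}$, $i\ge1$. Choose a strictly decreasing sequence of powers of two $h_i\le\ell_i$. Subdivide $X_i$ with spacing $h_i/2$, and let $(s_j)$ be the resulting sequence of points.

Consider the mesh with $h=h_i$. To the left of $X_i$, all kinks of $\sigma$ are mesh points, so $\sigma=I_h\sigma$ there. The interval $X_i$ contributes at least $\ell_ih_i/20$ to the integral in (5.1). To its right, $|\sigma-I_h\sigma|\le h_i$, and this difference vanishes outside an interval of length $\ell_i/1000+h_i$. Therefore

$$\|y_*-y_{h_i}\|\ge c\,\ell_ih_i-Ch_i^2,$$

with constants independent of the choice of the $h_i$. It remains to choose each $h_i$ so small that $c\ell_i-Ch_i\ge\gamma(h_i)$. □

## References

Basu, S., Pollack, R. & Roy, M.-F. (2006) *Algorithms in Real Algebraic Geometry*, 2nd edn. Berlin: Springer.

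Behringer, N., Meidner, D. & Vexler, B. (2018) Finite element error estimates for optimal control problems with pointwise tracking. arXiv:1802.02918.

Binyamini, G. & Novikov, D. (2019) Complex cellular structures. *Ann. of Math.*, **190**, 145–248.

Bochnak, J., Coste, M. & Roy, M.-F. (1998) *Real Algebraic Geometry*. Berlin: Springer.

Bolte, J., Daniilidis, A. & Lewis, A. (2009) Tame functions are semismooth. *Math. Program.*, **117**, 5–19.

Bourdaud, G. & Meyer, Y. (1991) Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, **97**, 351–360.

Evans, L. C. & Gariepy, R. F. (1992) *Measure Theory and Fine Properties of Functions*. Boca Raton: CRC Press.

Falk, R. S. (1973) Approximation of a class of optimal control problems with order of convergence estimates. *J. Math. Anal. Appl.*, **44**, 28–47.

Hartman, P. (1959) On functions representable as a difference of convex functions. *Pacific J. Math.*, **9**, 707–713.

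Hinze, M. (2005) A variational discretization concept in control constrained optimization: the linear-quadratic case. *Comput. Optim. Appl.*, **30**, 45–61.

Kunisch, K. & Lu, X. (2013) Optimal control for an elliptic system with convex polygonal control constraints. *IMA J. Numer. Anal.*, **33**, 875–897.

Kurdyka, K. (1992) On a subanalytic stratification satisfying a Whitney property with exponent 1. *Real Algebraic Geometry*. Lecture Notes in Mathematics, vol. 1524. Berlin: Springer, pp. 316–322.

Kurdyka, K. & Parusiński, A. (2006) Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.*, **43**, 137–177.

Meyer, C. & Rösch, A. (2004) Superconvergence properties of optimal control problems. *SIAM J. Control Optim.*, **43**, 970–985.

Mostowski, T. (1985) Lipschitz equisingularity. *Dissertationes Math.*, **243**.

Parusiński, A. (1994) Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.*, **27**, 661–696.

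Rösch, A. (2006) Error estimates for linear-quadratic control problems with control constraints. *Optim. Methods Softw.*, **21**, 121–134.

Rösch, A. & Vexler, B. (2006) Optimal control of the Stokes equations: a priori error analysis for finite element discretization with postprocessing. *SIAM J. Numer. Anal.*, **44**, 1903–1920.

Rösch, A. & Wachsmuth, G. (2017) Mass lumping for the optimal control of elliptic partial differential equations. *SIAM J. Numer. Anal.*, **55**, 1412–1436.

Roytwarf, N. & Yomdin, Y. (1997) Bernstein classes. *Ann. Inst. Fourier*, **47**, 825–858.

Savaré, G. (1996) On the regularity of the positive part of functions. *Nonlinear Anal.*, **27**, 1055–1074.

Savaré, G. & Tomarelli, F. (1998) Superposition and chain rule for bounded Hessian functions. *Adv. Math.*, **140**, 237–281.

Shapiro, A. (1994) Directionally nondifferentiable metric projection. *J. Optim. Theory Appl.*, **81**, 203–204.

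Veselý, L. & Zajíček, L. (1989) Delta-convex mappings between Banach spaces and applications. *Dissertationes Math.*, **289**.

Wachsmuth, D. (2006) Sufficient second-order optimality conditions for convex control constraints. *J. Math. Anal. Appl.*, **319**, 228–247.
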